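\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathsf{T}}
\newcommand{\ortho}{\mathbb{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Vt}{\widetilde{V}}
\newcommand{\Vh}{\widehat{V}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short analysis of distributed eigenspace estimation\\
with arbitrary node failures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

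\begin{abstract}
Charisopoulos and Damle showed that a principal eigenspace can be estimated in
one round of communication even if a constant fraction of the nodes answer
arbitrarily. We give a short, self-contained proof of their main theorem, for
the same algorithm and under the same hypotheses. The alignment step is handled
by comparing it with an orthogonal projection, and the filtering step by a
single inequality between two means. The proof gives explicit constants and
removes the squared condition number from the higher-order error term.
\end{abstract}

\section{Problem overview and background}

When data are spread over many machines, it is attractive to let each machine
solve its own problem and to combine the answers only once. In
\emph{distributed eigenspace estimation}, node $i$ holds an approximation $A_i$
of an unknown symmetric matrix $A$ and reports a basis of the leading
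$r$-dimensional eigenspace of $A_i$. A server must then estimate the leading
eigenspace of $A$. It faces two obstacles: each basis is determined only up to
an orthogonal transformation, and some of the reports may be false.

Charisopoulos and Damle~\cite{CD22} overcome both obstacles. Their algorithm
selects a reference among the reports, aligns every report with it, and takes a
robust mean of the results. This paper gives a simpler proof of their main
guarantee~\cite[Theorem~1]{CD22}. We keep their division of the error into an
alignment part and a filtering part, and replace the analysis of each.
\begin{description}
\item[Alignment.] The original proof compares the aligned bases with ideal ones,
aligned with the ground truth. It imports a bound for the ideal bases
from~\cite{CBD21}, which rests on a quadratic matrix equation. It then builds an
auxiliary matrix whose leading eigenspace is the reference, and applies a path
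independence theorem of Stewart~\cite{Ste12}. None of these steps is needed. Up
to second order, an aligned basis is the \emph{projection of the reference} onto
the local eigenspace. That expression is linear in the local projector, and one
commutator identity controls the average of the projectors.
\item[Filtering.] The original proof passes through eight lemmas, including a
coupling bound in total variation and a stopping-time bound imported
from~\cite{PBR19}. We use one application of Cauchy--Schwarz, which shows both
that the filter is accurate when it stops and that it often deletes a false
report when it continues. An exponential moment then bounds the number of
deletions.
\end{description}
From matrix analysis, the proof takes only the singular value decomposition,
Weyl's inequality and the identity~\eqref{eq:dist} below.

\subsection{Related work}

\paragraph{Distributed eigenspace estimation.}
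Aligning before averaging was analyzed for $r=1$ in~\cite{GSS17} and for general
$r$ in~\cite{CBD21}. Fan et al.~\cite{FWWZ19} average spectral projectors
instead, and our argument in effect reduces the first approach to the second.
Its tools are known. Lemma~\ref{lem:separation} is due to Davis and
Kahan~\cite{DK70}. The estimate in Lemma~\ref{lem:procrustes} is familiar from
entrywise eigenvector analysis; see, e.g.,~\cite{CTP19}. Expansions of spectral
projectors with a quadratic remainder appear in~\cite{Kat66,KL16} and
in~\cite[Lemma~2]{FWWZ19}; Lemma~\ref{lem:projectors} derives the averaged form
that we need directly from the classical commutation relation.

\paragraph{Robust estimation.}
The rule for selecting the reference, and the majority argument behind it, come
from Nemirovski and Yudin~\cite{NY83}. Spectral filtering for mean estimation
was developed in~\cite{DKK16}. The variant used here is that of Prasad et
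al.~\cite{PBR19}, who analyze it with martingale ideas from~\cite{XCM13}; our
exponential moment is an argument of the same kind. Lemma~\ref{lem:means} is a
version of the standard certificate for an empirical mean~\cite[Lemma~2.4]{DK19},
and using such a certificate to bound the scores of inliers is also common in
that literature. The search over variance levels is Lepski's
method~\cite{Lep91}, which we analyze as in~\cite{CD22}. Singh and
Vaswani~\cite{SV23} later studied a different estimator, based on a geometric
median of projectors, whose basic guarantee is of the order of a single node's
error. We know of no earlier proof of \cite[Theorem~1]{CD22} other than the
original.

\subsection{Notation}
The symbol $\norm{\cdot}$ is the spectral norm, $\norm{\cdot}_{\mathrm F}$ is
the Frobenius norm, and $\log$ is the natural logarithm. The $d\times r$
matrices with orthonormal columns form the set $\ortho_{d,r}$, and
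$\ortho_r:=\ortho_{r,r}$. For $W\in\ortho_{d,r}$ put
$\dist(U,W):=\norm{(I-WW^\T)U}$. If also $U\in\ortho_{d,r}$,
then~\cite[Section~2.5]{GVL13}
\begin{equation}\label{eq:dist}
  \dist(U,W)=\norm{UU^\T-WW^\T},
\end{equation}
so on $\ortho_{d,r}$ the distance is symmetric and obeys the triangle
inequality.

\section{Robust distributed eigenspace estimation}

Let $A\in\mathbb{R}^{d\times d}$ be symmetric, with eigenvalues
$\lambda_1(A)\ge\dots\ge\lambda_d(A)$, and let $V\in\ortho_{d,r}$ span its
leading $r$-dimensional eigenspace. The server receives responses
$\Vh_1,\dots,\Vh_m\in\ortho_{d,r}$. The following two assumptions are those
of~\cite{CD22}.

\begin{assumption}[Corruption model]\label{asm:corruption}
There is an unknown set $G\subset[m]$ of good nodes, with $|G|\ge(1-\alpha)m$.
For $i\in G$, the response $\Vh_i=V_i$ spans the leading $r$-dimensional
eigenspace of a symmetric matrix $A_i=A+E_i$. The other responses are arbitrary.
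\end{assumption}

\begin{assumption}[Gap and approximation]\label{asm:gap}
We have $\delta_r:=\lambda_r(A)-\lambda_{r+1}(A)\ge\delta>0$, and
$\norm{E_i}\le\delta_r/8$ for every $i\in G$.
\end{assumption}

Algorithm~\ref{alg:main} restates the estimator of~\cite{CD22}; its last step is
spelled out in Section~\ref{sec:filter}. All ties are broken arbitrarily.

\begin{algorithm}[ht]
\caption{Robust distributed eigenspace estimation~\cite{CD22}}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} $\Vh_1,\dots,\Vh_m$ and parameters $\alpha$,
  $p\in(0,1)$, $\omega\in(0,6]$.
\State For each $i$, let $\varepsilon_i$ be the least number such that
  $\dist(\Vh_i,\Vh_j)\le\varepsilon_i$ for more than $m/2$ indices $j$.
\State $R:=\Vh_{i_\star}$, where $i_\star\in\argmin_i\varepsilon_i$.
  \Comment{\texttt{RobustReferenceEstimator}}
\State $\Vt_i:=\Vh_iZ_i$, where
  $Z_i\in\argmin_{Z\in\ortho_r}\norm{\Vh_iZ-R}_{\mathrm F}$.
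  \Comment{\texttt{ProcrustesFixing}}
\State \Return $\bar V:=\mathtt{AdaptiveFilter}(\Vt_1,\dots,\Vt_m)$.
  \Comment{Algorithm~\ref{alg:adaptive}}
\end{algorithmic}
\end{algorithm}

Call $X\in\ortho_{d,r}$ \emph{aligned} if $Z=I$ minimizes
$\norm{XZ-R}_{\mathrm F}$ over $\ortho_r$. Every $\Vt_i$ is aligned. Since
$\dist(\cdot,V)$ depends only on the span of $V$, we choose the basis $V$ to be
aligned too, as in~\cite{CD22}. Write $\avg$ for the average over $i\in G$, and
set
\[
  s^2:=\avg\frac{\norm{E_i}^2}{\delta^2},\qquad
  \mu:=\avg\Vt_i,\qquad
  \sigma^2:=\norm{\avg(\Vt_i-\mu)(\Vt_i-\mu)^\T}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asm:corruption} and~\ref{asm:gap}, suppose that
\begin{equation}\label{eq:phi}
  \varphi:=\alpha+\frac{6\log(1/p)}{m}<\frac1{12}.
\end{equation}
Then, with probability at least $1-p\log_2(6/\omega)$, the output of
Algorithm~\ref{alg:main} obeys
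\begin{equation}\label{eq:main}
  \dist(\bar V,V)\le\norm{\bar V-V}\le
  \frac{\norm{\avg A_i-A}}{\delta}+120\,s^2
  +130\sqrt{\varphi\max(\omega,\sigma^2)}.
\end{equation}
In addition, we always have
\begin{equation}\label{eq:variance}
  \sigma^2\le\norm{\avg V_iV_i^\T-VV^\T}+2\,\norm{\avg\Vt_i-V}.
\end{equation}
\end{theorem}

The statement in~\cite{CD22} has unspecified constants, the term $\kappa^2s^2$
in place of $s^2$, where $\kappa:=\norm{A}/\delta_r$, and failure probability
$2p\log(6/\omega)$. It follows from Theorem~\ref{thm:main} because
$\kappa\ge1/2$ and $\log_2x\le2\log x$ for $x\ge1$.

\begin{remark}
The columns of $\bar V$ need not be orthonormal, but the bound on
$\norm{\bar V-V}$ covers the other readings of $\dist(\bar V,V)$ as well. If the
span of $U\in\ortho_{d,r}$ contains that of $\bar V$, then
$\dist(U,V)=\norm{(I-UU^\T)(V-\bar V)}\le\norm{\bar V-V}$. Also
$\norm{(I-\bar V\bar V^\T)V}\le\norm{VV^\T-\bar V\bar V^\T}\le2\norm{\bar V-V}$,
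since $\bar V$ is an average of matrices of norm one.
\end{remark}

The hypotheses of Theorem~\ref{thm:main} are in force for the rest of this
section. Complete $V$ to an orthogonal matrix $[V\ V_\perp]$, and for $i\in G$
write
\begin{gather*}
  \Lambda:=V^\T AV,\qquad \Lambda_\perp:=V_\perp^\T AV_\perp,\qquad
  P:=VV^\T,\qquad P_i:=V_iV_i^\T=\Vt_i\Vt_i^\T,\\
  \bar P:=\avg P_i,\qquad \bar E:=\avg E_i,\qquad
  d_i:=\dist(V_i,V)=\norm{P_i-P},\qquad \rho^2:=\avg d_i^2.
\end{gather*}

\subsection{The robust reference estimator}

The eigengap enters the proof only through the following classical inequality.

\begin{lemma}[Separation]\label{lem:separation}
If $M$ and $N$ are symmetric and $\lambda_{\min}(M)-\lambda_{\max}(N)\ge g>0$,
then $g\norm{Y}\le\norm{YM-NY}$ for all $Y$. Consequently,
\begin{equation}\label{eq:dk}
  d_i\le\frac87\cdot\frac{\norm{E_i}}{\delta}\quad(i\in G),
  \qquad\text{and}\qquad \rho\le\frac87\,s.
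\end{equation}
\end{lemma}
\begin{proof}
Adding the same multiple of the identity to $M$ and $N$ does not change $YM-NY$,
so assume $N\succeq0$. Then $\norm{YM}\ge\lambda_{\min}(M)\norm{Y}$ and
$\norm{NY}\le\lambda_{\max}(N)\norm{Y}$, which gives the first claim. For the
second, take $Y=V_\perp^\T V_i$, $M=V_i^\T A_iV_i$ and $N=\Lambda_\perp$. Then
$\norm{Y}=d_i$ and $YM-NY=V_\perp^\T E_iV_i$. Weyl's inequality
$\lambda_r(A_i)\ge\lambda_r(A)-\norm{E_i}$ allows $g=7\delta/8$.
\end{proof}

\begin{proposition}[Accuracy of the reference]\label{prop:reference}
We have $\dist(V,R)\le6\rho$ and $\avg\dist(V_i,R)^2\le49\rho^2$.
\end{proposition}
\begin{proof}
By Markov's inequality, the set $H:=\{i\in G: d_i\le2\rho\}$ has at least
$\frac34|G|>\frac m2$ elements. Responses indexed by $H$ are within $4\rho$ of
each other, so $\varepsilon_{i_\star}\le4\rho$. Thus more than $m/2$ responses
are within $4\rho$ of $R$. One of them is indexed by $H$, so
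$\dist(V,R)\le6\rho$. Finally, $\dist(V_i,R)\le d_i+6\rho$, and
$\avg(d_i+6\rho)^2\le49\rho^2$ because $\avg d_i\le\rho$.
\end{proof}

\subsection{The \texttt{ProcrustesFixing} algorithm}

We first show that an aligned basis is, up to second order, the projection of
$R$ onto its span.

\begin{lemma}[Alignment is nearly projection]\label{lem:procrustes}
If $X\in\ortho_{d,r}$ is aligned, then
\[
  \norm{X-XX^\T R}=\norm{I-X^\T R}\le\dist(X,R)^2.
\]
\end{lemma}
\begin{proof}
Let $C:=X^\T R$ have singular value decomposition $\sum_kc_ka_kb_k^\T$.
Alignment means that $\tr C\ge\tr(Z^\T C)$ for all $Z\in\ortho_r$. The choice
$Z=\sum_ka_kb_k^\T$ gives $\sum_kc_k\langle a_k,b_k\rangle\ge\sum_kc_k$, so
$a_k=b_k$ whenever $c_k>0$. Hence $C$ is symmetric with $0\preceq C\preceq I$,
and
\[
  0\preceq I-C\preceq I-C^2=R^\T(I-XX^\T)R.
\]
The last matrix has norm $\dist(X,R)^2$, and $X-XX^\T R=X(I-C)$.
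\end{proof}

So $\mu-V$ is close to $(\bar P-P)R$, and it remains to bound $\bar P-P$. This
matrix depends neither on the reference nor on any choice of bases.

\begin{lemma}[Average of the projectors]\label{lem:projectors}
We have $\norm{\bar P-P}\le\norm{\bar E}/\delta+4s^2$.
\end{lemma}
\begin{proof}
In the basis $[V\ V_\perp]$, the diagonal blocks of $P_i-P$ are
$-V^\T(I-P_i)V$ and $V_\perp^\T P_iV_\perp$. Both have norm $d_i^2$. Splitting
$\bar P-P$ into its diagonal and off-diagonal blocks therefore gives
\[
  \norm{\bar P-P}\le\rho^2+\norm{Y},\qquad Y:=V_\perp^\T\bar PV.
\]
Since $P_i$ commutes with $A+E_i$,
\[
  P_iA-AP_i=E_iP_i-P_iE_i=(E_iP-PE_i)+E_i(P_i-P)-(P_i-P)E_i.
\]
Average this identity over $G$, and multiply by $V_\perp^\T$ on the left and by
$V$ on the right. The left side becomes $Y\Lambda-\Lambda_\perp Y$, and the term
$E_iP-PE_i$ becomes $V_\perp^\T\bar EV$. Lemma~\ref{lem:separation} now gives
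\[
  \delta\norm{Y}\le\norm{\bar E}+2\avg\bigl(\norm{E_i}\,d_i\bigr)
  \le\norm{\bar E}+\tfrac{16}{7}\,\delta s^2.
\]
The claim follows from~\eqref{eq:dk} and $\frac{64}{49}+\frac{16}7<4$.
\end{proof}

\begin{proposition}[Error of the good mean]\label{prop:clean}
We have $\norm{\mu-V}\le\norm{\bar E}/\delta+120s^2$.
\end{proposition}
\begin{proof}
Write
\[
  \mu-V=\avg(\Vt_i-P_iR)+(PR-V)+(\bar P-P)R.
\]
By Lemma~\ref{lem:procrustes} and Proposition~\ref{prop:reference}, the first
two terms have norms at most $49\rho^2$ and $36\rho^2$, and
$85\rho^2\le112s^2$ by~\eqref{eq:dk}. Lemma~\ref{lem:projectors} bounds the
third term.
\end{proof}

\subsection{Analysis of robust mean estimation}\label{sec:filter}

The server does not know $G$, so it estimates $\mu$ by deleting responses until
the covariance of the remaining ones is small. For nonempty $S\subset[m]$,
define
\[
  \mu_S:=\frac1{|S|}\sum_{i\in S}\Vt_i,\qquad
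  \Sigma_S:=\frac1{|S|}\sum_{i\in S}(\Vt_i-\mu_S)(\Vt_i-\mu_S)^\T,\qquad
  \sigma_S^2:=\norm{\Sigma_S},
\]
so that $\mu_G=\mu$ and $\sigma_G=\sigma$. For any $X\in\mathbb{R}^{d\times r}$,
expanding the product gives
\begin{equation}\label{eq:center}
  \frac1{|S|}\sum_{i\in S}(\Vt_i-X)(\Vt_i-X)^\T
  =\Sigma_S+(\mu_S-X)(\mu_S-X)^\T.
\end{equation}
The case $X=0$ shows that $\sigma_S\le1$.

\begin{algorithm}[ht]
\caption{$\mathtt{Filter}$ at level $\lambda>0$~\cite{PBR19,CD22}}
\label{alg:filter}
\begin{algorithmic}
\State $S:=[m]$.
\While{$\sigma_S^2\ge18\lambda$}
  \State Let $v$ be a leading unit eigenvector of $\Sigma_S$, and let
    $\tau_i:=\norm{(\Vt_i-\mu_S)^\T v}^2$.
  \State Delete one index $i$ from $S$, drawn with probability
    $\tau_i/\sum_{j\in S}\tau_j$.
\EndWhile
\State \Return $\theta_\lambda:=\mu_S$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:filter} always stops, since $\sigma_S=0$ when $|S|=1$. Its
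analysis rests on one inequality.

\begin{lemma}[Distance between means]\label{lem:means}
If $\lambda\ge\sigma^2$ and $|S|\ge(1-3\varphi)m$, then
\[
  \norm{\mu_S-\mu}^2\le\tfrac92\,\varphi\max(\sigma_S^2,18\lambda).
\]
\end{lemma}
\begin{proof}
Sum $\mu_S-\mu=(\Vt_i-\mu)-(\Vt_i-\mu_S)$ over $i\in S\cap G$. Deviations from a
mean sum to zero, so
\[
  |S\cap G|\,(\mu_S-\mu)=\sum_{i\in S\setminus G}(\Vt_i-\mu_S)
  -\sum_{i\in G\setminus S}(\Vt_i-\mu).
\]
The first sum has at most $\varphi m$ terms. For every unit vector $u$,
Cauchy--Schwarz gives
\[
  \Bigl\|\sum_{i\in S\setminus G}(\Vt_i-\mu_S)^\T u\Bigr\|^2
  \le\varphi m\sum_{i\in S}\norm{(\Vt_i-\mu_S)^\T u}^2\le\varphi m^2\sigma_S^2,
\]
so that sum has norm at most $m\sqrt\varphi\,\sigma_S$. The second sum has at
most $3\varphi m$ terms, and likewise has norm at most $m\sqrt{3\varphi}\,\sigma$.
Since $|S\cap G|\ge(1-4\varphi)m\ge2m/3$,
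\[
  \norm{\mu_S-\mu}\le\tfrac32\sqrt\varphi\,\bigl(\sigma_S+\sqrt{3\lambda}\bigr)
  \le\tfrac32\bigl(1+\tfrac1{\sqrt6}\bigr)
  \sqrt{\varphi\max(\sigma_S^2,18\lambda)}.
\]
Square this and use $(1+1/\sqrt6)^2<2$.
\end{proof}

Call a run of Algorithm~\ref{alg:filter} \emph{short} if it makes at most
$3\varphi m$ deletions.

\begin{proposition}[Guarantee for the filter]\label{prop:filter}
Let $\lambda\ge\sigma^2$. A short run at level $\lambda$ has
$\norm{\theta_\lambda-\mu}\le9\sqrt{\varphi\lambda}$, and the run is short with
probability at least $1-p$.
\end{proposition}
\begin{proof}
The first claim follows from Lemma~\ref{lem:means}, because
$\sigma_S^2<18\lambda$ when the run stops.

Suppose the run has made at most $3\varphi m$ deletions and does not stop. Then
$|S|\ge3m/4$ and $\sigma_S^2\ge18\lambda\ge18\sigma^2$. Define $\tau_i$ for all
$i\in[m]$ by the formula in Algorithm~\ref{alg:filter}. By~\eqref{eq:center},
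applied to $G$ with $X=\mu_S$, and by Lemma~\ref{lem:means}, the next deleted
index is good with probability at most
\begin{equation}\label{eq:good}
  \frac{\sum_{i\in G}\tau_i}{\sum_{i\in S}\tau_i}
  \le\frac{m\bigl(\sigma^2+\norm{\mu_S-\mu}^2\bigr)}{|S|\,\sigma_S^2}
  \le\frac43\Bigl(\frac1{18}+\frac92\cdot\frac1{12}\Bigr)
  =\frac{31}{54}<\frac35.
\end{equation}

Let $W_k:=0$ if the run makes fewer than $k$ deletions. Otherwise let
$W_k:=(3/4)^{b}$, where $b\le\alpha m$ is the number of indices outside $G$
among the first $k$ deleted. Thus $W_0=1$. Put $K:=\lfloor3\varphi m\rfloor+1$.
For $1\le k\le K$, conditioning on the earlier steps and using~\eqref{eq:good}
gives
\[
  \mathbb{E}W_k\le\bigl(\tfrac35+\tfrac25\cdot\tfrac34\bigr)\mathbb{E}W_{k-1}
  =\tfrac9{10}\,\mathbb{E}W_{k-1}.
\]
A run that is not short has $W_K\ge(3/4)^{\alpha m}$. As $(9/10)^3<3/4$, we
obtain
\[
  (3/4)^{\alpha m}\,\mathbb{P}(\text{not short})\le\mathbb{E}W_K
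  \le(9/10)^{3\varphi m}\le(3/4)^{\varphi m}.
\]
By~\eqref{eq:phi}, the probability is at most $(3/4)^{6\log(1/p)}$. This is at
most $p$ because $(3/4)^6<1/e$.
\end{proof}

Since $\sigma^2$ is unknown, Algorithm~\ref{alg:adaptive} tries a grid of levels
and compares the results using the tolerance
\[
  f(\lambda):=18\sqrt{5\lambda}\,\Bigl(\alpha+\frac{4\log(1/p)}m\Bigr)^{1/2}.
\]
The quantity in parentheses lies between $2\varphi/3$ and $\varphi$, so
\begin{equation}\label{eq:f}
  9\sqrt{\varphi\lambda}\le f(\lambda)\le41\sqrt{\varphi\lambda}.
\end{equation}

\begin{algorithm}[ht]
\caption{$\mathtt{AdaptiveFilter}$ with variance range $[\omega,6]$~\cite{CD22}}
\label{alg:adaptive}
\begin{algorithmic}
\For{$\lambda=2^3,2^2,\dots,2^{\lfloor\log_2\omega\rfloor}$}
  \State Compute $\theta_\lambda$ by Algorithm~\ref{alg:filter}.
  \If{$\norm{\theta_\lambda-\theta_{\lambda'}}>f(\lambda)+f(\lambda')$ for some
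    earlier level $\lambda'$}
    \State \Return $\theta_{2\lambda}$.
  \EndIf
\EndFor
\State \Return the last $\theta_\lambda$ computed.
\end{algorithmic}
\end{algorithm}

\subsection{Proof of main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\lambda_\star$ be the smallest grid level that is at least $\sigma^2$. It
exists because $\sigma^2\le1$, and $\lambda_\star\le2\max(\omega,\sigma^2)$.
Regard the runs at all levels as drawn in advance. Those at levels
$\lambda\ge1/2$ make no deletions, since $\sigma_{[m]}\le1$. The number of other
levels is $\max(0,-1-\lfloor\log_2\omega\rfloor)\le\log_2(6/\omega)$. By
Proposition~\ref{prop:filter} and a union bound, with probability at least
$1-p\log_2(6/\omega)$ every run at a level $\lambda\ge\lambda_\star$ is short,
and hence satisfies
\[
  \norm{\theta_\lambda-\mu}\le9\sqrt{\varphi\lambda}\le f(\lambda).
\]
On this event, Algorithm~\ref{alg:adaptive} finds no violation at any level
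$\lambda\ge\lambda_\star$. Its output is therefore either
$\theta_{\lambda_\star}$ or an estimate from a lower level that passed the
comparison with $\theta_{\lambda_\star}$. In both cases, \eqref{eq:f} gives
\[
  \norm{\bar V-\mu}\le2f(\lambda_\star)+9\sqrt{\varphi\lambda_\star}
  \le91\sqrt{\varphi\lambda_\star}\le130\sqrt{\varphi\max(\omega,\sigma^2)}.
\]
Adding Proposition~\ref{prop:clean} proves the second inequality
in~\eqref{eq:main}. The first holds because $(I-P)\bar V=(I-P)(\bar V-V)$.

Finally, \eqref{eq:center} with $X=0$ gives
\[
  \Sigma_G=\bar P-\mu\mu^\T=(\bar P-P)+(V-\mu)V^\T+\mu(V-\mu)^\T,
\]
and~\eqref{eq:variance} follows from $\norm{\mu}\le1$.
\end{proof}

\section{Robust distributed PCA}

The proof of Theorem~\ref{thm:main} is complete. We now record what the removal
of $\kappa^2$ gives for sample covariance matrices. Take $\delta=\delta_r>0$ and
write $r_\star:=\tr(A)/\norm{A}$.

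\begin{assumption}[Subgaussian data]\label{asm:pca}
The set $G$ is fixed in advance. Each good node forms $A_i$ by averaging
$xx^\T$ over $n$ samples. All samples are independent copies of a centered
vector $x$ with covariance $A$ and
$\norm{\langle x,u\rangle}_{\psi_2}\le L\,(u^\T Au)^{1/2}$ for all $u$.
\end{assumption}

In this section, $\lesssim$ hides constants that depend only on $L$.

\begin{corollary}
Let Assumptions~\ref{asm:corruption} and~\ref{asm:pca} and
condition~\eqref{eq:phi} hold. Suppose that
$\eta:=\kappa\sqrt{(r_\star+\log(m/p))/n}$ is at most a sufficiently small
constant depending on $L$. With $\omega=1/n$, and with probability at least
$1-p\log_2(24n)$,
\[
  \dist(\bar V,V)\lesssim\kappa\sqrt{\frac{r_\star+\log(1/p)}{mn}}
  +\eta^2+\eta\sqrt\varphi.
\]
\end{corollary}
\begin{proof}
By~\cite[Theorem~9]{KL17}, if $t\ge1$ and $N\ge r_\star+t$, then the average
$\widehat A$ of $xx^\T$ over $N$ samples satisfies
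$\norm{\widehat A-A}\lesssim\norm{A}\sqrt{(r_\star+t)/N}$ with probability at
least $1-e^{-t}$. Apply this to each good node with $t=1+\log(m/p)$, and to the
pooled good samples with $t=1+\log(1/p)$. Outside an event of probability at
most $2p$, Assumption~\ref{asm:gap} holds, $s\lesssim\eta$, and
$\norm{\bar E}/\delta$ is at most a constant times the first term of the claimed
bound.

For $X\in\ortho_{d,r}$ we have $(X-R)^\T(X-R)=(I-X^\T R)+(I-X^\T R)^\T$. Hence
\eqref{eq:center}, Lemma~\ref{lem:procrustes} and
Proposition~\ref{prop:reference} give
\[
  \sigma^2\le\avg\norm{\Vt_i-R}^2\le2\avg\dist(V_i,R)^2\le98\rho^2\le128s^2.
\]
Since $\omega\le\eta^2$, the claim follows from Theorem~\ref{thm:main}, applied
conditionally on the responses.
\end{proof}

The second-order term $\eta^2$ scales with $\kappa^2$, whereas the corresponding
term in~\cite[Theorem~4]{CD22} scales with $\kappa^4r$.

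\section{Discussion}

The factor $\kappa^2$ in~\cite[Theorem~1]{CD22} comes from treating the
reference as an eigenspace of a matrix near $A$, which costs a factor
$\norm{A}$ in the size of the perturbation. Lemma~\ref{lem:procrustes} uses only
the distance between subspaces, so this cost never arises. For the same reason,
the alignment analysis applies to any rule that produces a reference within
$O(\rho)$ of $V$.

We have not optimized the constants. In particular, we keep the threshold $1/12$
of~\cite{CD22} and do not address their suggestion, based on experiments, that
the algorithm tolerates corruption levels close to $1/2$.

\end{document}
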